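# Optimal sparse approximate inverse smoothers for the Laplacian with a given number of nonzeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a sparse approximate inverse (SPAI) can smooth the $d$-dimensional finite difference Laplacian if it has on average $N$ nonzeros per row, in arbitrary positions. We work on the infinite grid with standard coarsening, allow matrices of any period, and measure the smoothing factor $\mu$ in the energy norm. For all $d\ge2$ and $N\ge1$, the best value of $-\log\mu$ equals
$$\log\Big(1+\frac{\sqrt N}{d}\Big)+\frac{(\sqrt d\,N^{1/d}-d)_+}{\sqrt{\pi e}}$$
up to absolute constant factors. The ratio of the two tends to one when $d\to\infty$ and $N/d^2\to\infty$. In each fixed dimension, Chebyshev smoothers therefore have the best possible order $N^{1/d}$. In high dimension, constant stencils are far from optimal. A fixed smoothing factor takes $\Theta(d^2)$ nonzeros per row for general matrices, but between order $d^3$ and order $d^3\log d$ for stencils.

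**Key words.** multigrid, local Fourier analysis, sparse approximate inverse, smoothing factor, sparsity pattern

**AMS subject classifications.** 65N55, 65F10, 41A63

## 1. Introduction

The Poisson equation $-\Delta u=f$ is the standard model problem for multigrid methods. Central differences in $d$ dimensions give a linear system with a $(2d+1)$-point stencil, which we scale as
$$(Av)(z)=d\,v(z)-\frac12\sum_{j=1}^d\big(v(z+e_j)+v(z-e_j)\big).$$
A SPAI smoother corrects the iterate by $M$ times the residual, where $M$ is an explicit sparse matrix. The step is fully parallel, and its cost is governed by the number of nonzeros of $M$.

Such smoothers were developed in [19, 10] and optimized by local Fourier analysis (LFA) in [6]. Greif and He [12] analyzed additive Vanka and mass stencils. He, Liu and Wang [13] found the best symmetric 9-point stencil in 2D, with smoothing factor $(9+8\sqrt{10})/215$, and the best symmetric 7-point stencil in 3D, with factor $25/73$. They observed that denser stencils do better but are hard to analyze. Related work treats polynomial smoothers [9], optimized compact stencils on GPUs [14], cascades of block-diagonal smoothers [18], multigrid in high dimension [5], and optimal preconditioners for a given pattern [11].

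The optimality results in [6, 13] fix a pattern and use it in every row. Here we fix only the number of nonzeros. Can scattered entries, or entries that vary from row to row, smooth better than a compact stencil? To our knowledge, no bound on the smoothing factor valid for all patterns was known. We determine the optimal smoothing rate up to absolute constants for all $d$ and $N$, and asymptotically as $d\to\infty$ with $N/d^2\to\infty$. For stencils we do the same, except for a factor $\log d$ in $N$.

Several tools are borrowed. The constructions use the sparsifiers of Batson, Spielman and Srivastava [4] and Maurey's sampling argument [17]. Sparsifiers were used for approximate inverses in [16]. The gap between stencils and matrices parallels the gap between abelian Cayley graphs and general expanders [2], and our bound for stencils adapts the powering trick of [1]. The nearly spherical pattern in Appendix B is an instance of Trefethen's Euclidean degree [20, 8]. The bound for large $N$ uses the Turán–Nazarov inequality [15].

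Section 2 sets up the analysis. Section 3 contains the main theorems and the basic constructions. Section 4 gives examples, and Section 5 concludes. The two longer proofs are in the appendices.

## 2. LFA for stencils and periodic matrices

As usual in LFA [21], the grid is $\mathbb Z^d$. The symbol of $A$ and the set of high frequencies are
$$a(\theta)=\sum_{j=1}^d(1-\cos\theta_j),\qquad T^{\rm H}=\{\theta\in\mathbb T^d:\cos\theta_j\le0\text{ for some }j\}.$$
On $T^{\rm H}$ we have $1\le a\le 2d$.

A *smoother* is a real matrix $M$ on $\mathbb Z^d$ that has finitely many nonzeros in each row and commutes with translations by $K\mathbb Z^d$ for some $K\ge1$ (compare [7]). It is a *stencil* if $K=1$. Any damping parameter is absorbed in $M$, and symmetry is not assumed. Let $\operatorname{nnz}(M)$ be the average number of nonzeros per row. With $S=I-MA$ and $\|v\|_A^2=\langle Av,v\rangle$, the *smoothing factor* is
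$$\mu(M)=\sup\big\{\|Sv\|_A/\|v\|_A:\ 0\ne v\in\ell^2(\mathbb Z^d),\ \operatorname{supp}\hat v\subset T^{\rm H}\big\}.$$
For a stencil with symbol $p$ this is $\max_{T^{\rm H}}|1-ap|$, the quantity optimized in [13]. For integers $d\ge2$ and $N\ge1$, define the optimal *smoothing rate*
$$R=\sup\{-\log\mu(M):\operatorname{nnz}(M)\le N\}.$$
Let $R_{\rm st}\le R$ be the same supremum over stencils.

We identify a symbol $f=\sum_m f_me^{im\cdot\theta}$ with its operator and call $\sum|f_m|$ its *mass*. Since $\|Sv\|_A=\|(I-A^{1/2}MA^{1/2})A^{1/2}v\|$,
$$\mu(M)\le\max_{T^{\rm H}}|1-af|+2d\,\|M-f\|. \tag{2.1}$$

Throughout, $c,C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Tori carry normalized measure, and $|m|$ is the Euclidean norm. The volume $\omega_n$ of the unit ball in $\mathbb R^n$ satisfies $\omega_n^{1/n}\le\sqrt{2\pi e/n}$, with asymptotic equality. We write $a_n$ for the symbol $a$ in $n$ variables, and $g_b=1/(b+a_n)$.

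**Lemma 2.1.** *Let $n\ge1$.*

*(a) $\|g_1\|_{L^q}\le C/n$ for $1\le q\le\max(2,n/4)$.*

*(b) The Fourier coefficients $Q_t(m)$ of $e^{-ta_n}$ form a probability distribution with $\sum Q_t(m)|m|_1\le nt$. For $t\ge1$,*
$$(c/\sqrt t)^n\exp\Big(-\frac{|m|^2+|m|_1}{2t}\Big)\le Q_t(m)\le t^{-n/2}.$$

*Proof.* (a) We may assume $n\ge8$. On $[-\pi,\pi]^n$ we have $a_n\ge2|\theta|^2/\pi^2$, and the set $|\theta|\le r\sqrt n$ has measure at most $r^n$. Hence $\int(|\theta|/\sqrt n)^{-2q}\le n/(n-2q)\le2$, which gives (a).

(b) $Q_t$ is the law at time $t$ of the simple random walk with jump rate $n$. It is the product of the factors $q_t(m_j)$, where $q_t(k)=e^{-t}I_k(t)$ and $I_k$ is the modified Bessel function. The bounds $2x^2/\pi^2\le1-\cos x\le x^2/2$ give $c/\sqrt t\le q_t(0)\le1/\sqrt t$. Also $q_t(k)\le q_t(0)$.

The sequence $q_t$ is log-concave, being the law of a difference of two Poisson variables. So the ratios $r_k=I_k/I_{k-1}$ decrease, and the Bessel recurrence gives
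$$1/r_k-r_k\le1/r_k-r_{k+1}=2k/t\le 2\sinh(k/t).$$
Thus $r_k\ge e^{-k/t}$ (compare [3]). Multiplying these inequalities gives the lower bound. ∎

## 3. Optimal SPAI smoothers with free pattern

### 3.1. Main results

Put
$$u=N^{1/d},\qquad \kappa=\frac1{\sqrt{\pi e}},\qquad \Psi=\kappa(\sqrt d\,u-d)_+,\qquad X=\frac{\sqrt N}d,\qquad \Phi=\log(1+X)+\Psi .$$
The term $\Psi$ vanishes exactly when $N\le d^{d/2}$.

**Theorem 3.1.** *For all $d\ge2$ and $N\ge1$,*
$$c\,\Phi\le R\le C\,\Phi .$$
*Moreover, $R/\Phi\to1$ along every sequence with $d\to\infty$ and $N/d^2\to\infty$.*

For stencils the relevant quantities are
$$Y=\sqrt{\frac N{d^3\log d}},\qquad Z=\frac1d+\sqrt{\frac N{d^3}}.$$

**Theorem 3.2.** *For all $d\ge2$ and $N\ge1$,*
$$c\big(\log(1+1/d+Y)+\Psi\big)\le R_{\rm st}\le C\big(\log(1+Z)+\Psi\big).$$
*If $\alpha>0$ is fixed, $d\to\infty$ and $N\ge d^{3+\alpha}$, then*
$$R_{\rm st}=(1+o(1))\big(\tfrac12\log(N/d^3)+\Psi\big).$$

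### 3.2. Construction of the smoothers

We first approximate $1/a$ by a symbol of small mass and then sparsify it.

**Lemma 3.3.** *Let $f$ be real and even, with mass at most $\Lambda$, and let $N\ge1$.*

*(a) Some symmetric smoother $M$, with on average at most $N-1$ off-diagonal nonzeros per row, satisfies $\|M-f\|\le C\Lambda/\sqrt N$.*

*(b) Suppose also that $\sum|f_m||m|_1\le\Lambda D$ with $D\ge2$. Then some symmetric stencil $p$, with at most $N-1$ off-center entries, satisfies*
$$\|p-f\|_\infty\le C\Lambda\sqrt{d\log(DN)/N}.$$

*Proof.* For $N\le16$ use the zero matrix. Assume $N>16$.

(a) We use [4, Theorem 3.1] in the following form. For finitely many $w_i\in\mathbb R^r$ and an integer $\beta>1$, there are weights $s_i\ge0$, at most $\beta r$ of them nonzero, such that
$$\sum w_iw_i^T\preceq\sum s_iw_iw_i^T\preceq\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2\sum w_iw_i^T .$$

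After a truncation with error $\Lambda/\sqrt N$, we may assume that $f$ has finitely many coefficients. Up to a multiple of $I$, its matrix is the sum of $ww^T$ over all pairs $\{z,z'\}$ of distinct grid points, where
$$w=|f_{z'-z}|^{1/2}\big(\mathbf 1_z+\operatorname{sgn}(f_{z'-z})\mathbf 1_{z'}\big).$$
Partition the grid into cubes of side $K$. The pairs inside one cube sum to a matrix of norm at most $2\Lambda$. Reweight them with $\beta=\lfloor N/4\rfloor$, in the same way in every cube. The error is block diagonal and has norm at most $C\Lambda/\sqrt N$.

Leave the pairs joining different cubes unchanged. For large $K$ they contribute at most one entry per row on average. The off-diagonal count is then at most $2\beta+1\le N-1$.

(b) Let $p$ be the average of $\lfloor(N-1)/2\rfloor$ independent terms. Each equals $\Lambda\operatorname{sgn}(f_m)\cos(m\cdot\theta)$ with probability $|f_m|/\Lambda$, and is zero with the remaining probability. Then $\mathbb Ep=f$.

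Take a mesh of spacing at most $1/(DN)$ with at most $(CDN)^d$ points. By Hoeffding's inequality, the asserted bound holds at all mesh points with probability at least $3/4$. By Markov's inequality, $p$ is $4\Lambda D$-Lipschitz for the maximum norm with probability at least $3/4$. Since $f$ is $\Lambda D$-Lipschitz, the bound extends to the whole torus. ∎

**Proposition 3.4.** *The lower bounds with constant $c$ in Theorems 3.1 and 3.2 hold. In addition,*
$$R\ge\log X-\log\log X-C\quad(X\ge e),\qquad R_{\rm st}\ge\log Y-\tfrac32\log\log Y-C\quad(Y\ge e). \tag{3.1}$$

*Proof.* We use three constructions. Note that $\log(dN)\le5\log d+2\log(1+Y)$.

*Small $N$.* The symbol $f=1/(1+a)=\int_0^\infty e^{-t}e^{-ta}dt$ has mass $1$, and we can take $D=d$. Let $M'$ be an approximation from Lemma 3.3, with error bound $\epsilon$. Put
$$M=\frac1{8d}I+\tau M',\qquad \tau=\min\Big(\frac12,\frac1{8d\epsilon}\Big).$$
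Then $\tau f\preceq M\preceq\tau f+I/(4d)$. So $B=A^{1/2}MA^{1/2}$ satisfies $\tau a/(1+a)\preceq B\preceq I$. For high-frequency $v$,
$$\|(I-B)v\|^2\le\langle(I-B)v,v\rangle\le(1-\tau/2)\|v\|^2 .$$
Hence $R\ge c\min(1,X)$ and $R_{\rm st}\ge c\min(1,Y)$. Weighted Jacobi, with $\mu=(2d-1)/(2d+1)$, also gives $R_{\rm st}\ge1/d$.

*Intermediate $N$.* For $T\ge1$, the symbol $f=\int_0^Te^{-ta}dt$ has mass $T$, and we can take $D=dT$. On $T^{\rm H}$ we have $0\le1-af\le e^{-T}$. Apply (2.1), using Lemma 3.3(a) with $T=\log X$ or Lemma 3.3(b) with $T=\log Y$. This proves (3.1). Together with the first construction, it gives
$$R\ge c\log(1+X),\qquad R_{\rm st}\ge c\log(1+1/d+Y).$$

*Large $N$.* Let $M$ be the Chebyshev smoother of degree $k$ in $A$ for the interval $[1,2d]$. It is supported in $|m|_1\le k$, so it has at most $2^d\binom{k+d}d\le(2e(1+k/d))^d$ entries. It satisfies
$$\mu\le2\Big(\frac{\sqrt{2d}-1}{\sqrt{2d}+1}\Big)^{k+1}\le2e^{-(k+1)\sqrt{2/d}} .$$
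For $u\ge2e$, take $k=\lfloor d(u/(2e)-1)\rfloor$. Then
$$R_{\rm st}\ge\frac{\sqrt d\,u}{e\sqrt2}-\sqrt{2d}-\log2,$$
and this inequality is trivial for $u<2e$. Thus $R_{\rm st}\ge c\Psi-C$. If $\Psi>0$, then $Y\ge c$ and so $R_{\rm st}\ge c$. It follows that $R\ge R_{\rm st}\ge c\Psi$ in all cases. ∎

### 3.3. Proofs of the theorems

*Proof of Theorem 3.1.* Proposition A.1 shows that $R\le CX$ when $X\le c$. It also shows that, for all $d$ and $N$,
$$R\le(1+\varepsilon_d)\Phi+C, \tag{3.2}$$
where $\varepsilon_d\to0$ depends only on $d$. With Proposition 3.4 this gives $R\asymp\Phi$. The asymptotic lower bound is (3.1) when $N\le d^{d/2}$, and Proposition B.1 otherwise. ∎

*Proof of Theorem 3.2.* The lower bounds follow from Propositions 3.4 and B.1. Here we use that $\log Y\sim\frac12\log(N/d^3)$ for $N\ge d^{3+\alpha}$, and that $\log d=o(\Phi)$ for $N\ge d^{d/2}$.

For the upper bounds, let $p$ be a stencil with at most $N$ entries and smoothing factor $\mu\le1$. We claim that, for each integer $j\ge0$ and all $d\ge j+2$,
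$$1-2^j(j+1)\mu\le C_jZ(\mu+d^{-j}), \tag{3.3}$$
where $C_j$ depends only on $j$.

Let $n=d-j-1$. For $1\le i\le j+1$ and $\varphi\in\mathbb T^n$, put $G_i(\varphi)=p(\pi,\dots,\pi,0,\dots,0,\varphi)$, with $i$ entries equal to $\pi$. All these arguments are high frequencies, so $|G_i-g_{2i}|\le\mu g_2$. The function
$$G=\sum_{i=0}^j(-1)^i\binom ji G_{i+1}$$
has at most $N$ frequencies, because they all come from one projection of the pattern. The formula for finite differences of $1/x$ gives
$$\Big|G-j!\,2^j\prod_{i=1}^{j+1}g_{2i}\Big|\le2^j\mu g_2 .$$
In particular,
$$|G(0)|\ge\frac1{2j+2}-2^{j-1}\mu .$$

Take $k=\max(1,\lfloor n/(8j+8)\rfloor)\ge d/C_j$. Lemma 2.1(a) gives $\|G\|_{L^{2k}}\le C_j(\mu+d^{-j})/d$. (If $n<8j+8$, this is trivial.) The power $G^k$ has at most $\binom{N+k-1}k\le(e(1+N/k))^k$ frequencies. Applying the Cauchy–Schwarz inequality and Parseval's identity to $G^k$ yields
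$$|G(0)|\le\sqrt{e(1+N/k)}\,\|G\|_{L^{2k}} .$$
This proves (3.3).

The case $j=0$ gives $R_{\rm st}\le CZ$ when $Z\le c$.

Now let $j\ge1$ and put $\Phi_{\rm st}=\log(1+Z)+\Psi$. If $d\ge j+2$ and $2C_jZ\le d^j$, then (3.3) gives $R_{\rm st}\le\log(1+Z)+C_j'$. Otherwise $\log d\le\Phi_{\rm st}/j+C_j'$, and we use (3.2) together with $\Phi\le\Phi_{\rm st}+\frac12\log d$. In both cases,
$$R_{\rm st}\le(1+\varepsilon_d)(1+1/j)\Phi_{\rm st}+C_j''.$$
Taking $j=1$ completes the bound $R_{\rm st}\le C\Phi_{\rm st}$. Taking $j$ arbitrarily large gives the asymptotic upper bound. ∎

## 4. Examples

The following statements are consequences of the theorems; no numerical experiments are involved.

### 4.1. Example 1: two and three dimensions

For $d=2$ and $d=3$, the best smoothing factors with $N$ nonzeros are $e^{-\Theta(\sqrt N)}$ and $e^{-\Theta(N^{1/3})}$. This holds both for stencils and for general smoothers. Chebyshev smoothers attain these orders, and no scattering of the entries improves them. In particular $R/N\to0$, so a single very wide sweep is less efficient than repeated sweeps with the compact stencils of [13].

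### 4.2. Example 2: as many nonzeros as the Laplacian

The 5-point and 7-point smoothers in [6, 13] have $N=2d+1$. For this budget,
$$R_{\rm st}\asymp\frac1d,\qquad R\asymp\frac1{\sqrt d}.$$
So no such stencil improves the rate of weighted Jacobi by more than a constant factor. A periodic matrix with the same number of nonzeros improves it by a factor of order $\sqrt d$.

### 4.3. Example 3: a prescribed smoothing factor

Fix $\varepsilon\in(0,1)$ and let $d$ be large. The least $N$ that permits $\mu\le\varepsilon$ is of order $d^2$. For stencils it lies between constant multiples of $d^3$ and $d^3\log d$. The constants depend only on $\varepsilon$. Polynomially many entries thus suffice, although the compact box stencil has $3^d$.

### 4.4. Example 4: very wide stencils

Let $N\to\infty$ and then $d\to\infty$. The ratios $R/(\sqrt d\,N^{1/d})$ and $R_{\rm st}/(\sqrt d\,N^{1/d})$ both approach $1/\sqrt{\pi e}\approx0.342$. A Chebyshev smoother of degree $k$, stored on the pattern $|m|_1\le k$, has $N\sim(2k)^d/d!$. Its ratio approaches $1/(e\sqrt2)\approx0.260$. Chebyshev smoothers therefore miss the optimal rate in this limit by the factor $\sqrt{2e/\pi}$.

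## 5. Conclusion

We have determined, up to absolute constants, the best LFA smoothing rate that a given number of nonzeros can buy for the Laplacian. We also found its leading term as $d\to\infty$ with $N/d^2\to\infty$. In fixed dimension, polynomial smoothers have the optimal order. In high dimension, using the same stencil in every row costs a factor between order $d$ and order $d\log d$ in nonzeros, for any fixed smoothing factor.

The factor $\log d$ for stencils remains open, as do the sharp constants for $d=2,3$. The results concern a single explicit step on the infinite grid. They do not cover factored smoothers or boundary effects.

## Appendix A: a bound for arbitrary patterns

In this appendix $n=d-1$, and $o(1)$ denotes quantities that depend only on $d$ and tend to zero. In particular, they are bounded.

**Proposition A.1.** *If $X\le c$, then $R\le CX$. For all $d\ge2$ and $N\ge1$, we have $R\le(1+o(1))\Phi+C$.*

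Fix a smoother $M$ with $\operatorname{nnz}(M)\le N$ and $\mu=\mu(M)\le1$. Define
$$p_z(\theta)=\sum_mM_{z,z+m}e^{im\cdot\theta},\qquad P_{z,j}=p_z-e^{i\theta_j}p_{z+e_j}.$$
Let $\mathbb E$ denote the average over $z$ in a period cell. For each $j$, the polynomial $P_{z,j}$ has on average at most $2N$ frequencies.

**Lemma A.2.** *For every $\theta\in T^{\rm H}$,*
$$\sum_{j=1}^d\mathbb E\,\Big|P_{z,j}(\theta)-\frac{1-e^{i\theta_j}}{a(\theta)}\Big|^2\le\frac{2\mu^2}{a(\theta)}. \tag{A.1}$$

*Proof.* Let $v(z)=\int\hat v\,e^{iz\cdot\theta}$ be high-frequency, and put $v_w=v(\cdot+w)$. Then
$$(Sv_w)(z)-(Sv_w)(z+e_j)=\int\big(1-e^{i\theta_j}-aP_{z,j}\big)\hat v\,e^{i(z+w)\cdot\theta}.$$
Half the sum of the squared moduli over $z\in\mathbb Z^d$ and $j$ equals $\|Sv_w\|_A^2$. Average this over $w$ in a period cell. For $z$ in a fixed residue class, $z+w$ runs once through $\mathbb Z^d$. Parseval's identity therefore gives
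$$\frac12\sum_j\mathbb E\int|1-e^{i\theta_j}-aP_{z,j}|^2|\hat v|^2\le\mu^2\int a|\hat v|^2 .$$
Since $\hat v$ is arbitrary on $T^{\rm H}$, (A.1) holds almost everywhere there, and then everywhere by continuity. ∎

We now restrict to a face $\theta_j=x$ with $\cos x\le0$. Put $b=1-\cos x\in[1,2]$, and let $F_z$ be the restriction of $P_{z,j}/(1-e^{ix})$ to this face. It is a trigonometric polynomial on $\mathbb T^n$ that approximates $g_b$. The coefficients of $g_b$ are
$$\gamma_b(m)=\int_0^\infty e^{-bt}Q_t(m)\,dt\ge0,\qquad \sum_m\gamma_b(m)=1/b .$$
Evaluating (A.1) at $\theta=xe_j$ gives
$$\mathbb E|F_z(0)-1/b|^2\le\mu^2/b^2. \tag{A.2}$$

**Lemma A.3.** *Suppose that $\mathbb E\|F_z-g_b\|_2^2\le\sigma^2\mu^2$ on some face. Then there is a set $U\subset\mathbb Z^n$ with $|U|\le8N$ and*
$$\sum_{m\notin U}\gamma_b(m)\le C\mu(1+\sigma\sqrt N).$$
*The hypothesis holds on some face with $\sigma=C/d$. It holds on the face $\theta_1=\pi/2$ with $\sigma=1$.*

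*Proof.* By Markov's inequality and (A.2), we can choose $z$ such that the frequency set $U$ of $F_z$ has at most $8N$ elements, $\|F_z-g_b\|_2\le2\sigma\mu$, and $|F_z(0)-1/b|\le2\mu$. Now
$$\sum_{m\notin U}\gamma_b(m)=\sum_{m\in U}\big(\hat F_z(m)-\gamma_b(m)\big)-\big(F_z(0)-1/b\big),$$
and the Cauchy–Schwarz inequality gives the bound.

By Lemma 2.1(a), $\int_{T^{\rm H}}1/a\le\int2/(1+a)\le C/d$. Integrate (A.1) over $T^{\rm H}$, keeping in the $j$th term only the slab $\cos\theta_j\le0$. Some $j$ contributes at most $C\mu^2/d^2$, and so some $x$ gives $\sigma=C/d$. The last assertion is immediate from (A.1). ∎

**Lemma A.4.** *If $\rho\ge d$, $m\in\mathbb Z^n$ and $|m|\le\rho$, then*
$$\gamma_1(m)\ge e^{-Cd}\rho^{-n/2}e^{-\sqrt2\rho}.$$

*Proof.* Restrict the integral defining $\gamma_1(m)$ to $\rho/\sqrt2\le t\le\rho/\sqrt2+1$. Apply Lemma 2.1(b) with $|m|_1\le\sqrt n\,\rho$. ∎

*Proof of Proposition A.1.* Use the face with $\sigma=C/d$. By (A.2), the Cauchy–Schwarz inequality and Lemma 2.1(a),
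$$\frac{1-\mu}b\le\mathbb E|F_z(0)|\le\sqrt{2N}\,\big(\mathbb E\|F_z\|_2^2\big)^{1/2}\le CX .$$
This proves the first assertion.

For the second there are three cases. We use two elementary facts. If $u\le d$, then $N^{1/n}\le d^{1/n}u=(1+o(1))u$. If $u\ge\sqrt d$, then $\log X\ge(d/4-1)\log d$, and hence
$$d\le o(1)\Phi+C. \tag{A.3}$$

*Case 1: $u\le\sqrt d$.* Apply Lemma A.3 with $\sigma=C/d$. For $t\ge t_0=(16N)^{2/n}$, Lemma 2.1(b) gives $\sum_{m\in U}Q_t(m)\le1/2$. Hence $\sum_{m\notin U}\gamma_b(m)\ge e^{-2t_0}/4$, and
$$-\log\mu\le\log(1+X)+Cu^2+C .$$
Convexity of the exponential on $[0,\log d]$ gives
$$u^2\le1+\frac{2\log N}{\log d}=5+\frac{4\log X}{\log d}.$$
The assertion follows.

*Case 2: $\sqrt d\le u\le d$.* Apply Lemma A.3 on the face $\theta_1=\pi/2$, where $b=1$. Take $\rho=d+(16N/\omega_n)^{1/n}$. The ball $|m|\le\rho$ contains at least $\omega_n(\rho-\sqrt n/2)^n$ lattice points. This number is at least $16N$, and also at least $\omega_n(\rho/2)^n\ge e^{-Cd}\rho^{n/2}$.

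At least half of these points lie outside $U$. By Lemma A.4, $\sum_{m\notin U}\gamma_1(m)\ge e^{-Cd-\sqrt2\rho}$. Therefore
$$-\log\mu\le\tfrac12\log N+(1+o(1))\kappa\sqrt d\,u+Cd .$$
By (A.3), this is at most $(1+o(1))\Phi+C$.

*Case 3: $u\ge d$.* Here we also count the nonzeros along each grid line. We use the Turán–Nazarov inequality [15]: if $P$ is a sum of $s\ge1$ exponentials with real frequencies, and $E$ is a subset of positive measure of an interval $J$, then
$$\sup_J|P|\le(C|J|/|E|)^{s-1}\sup_E|P| .$$

By (A.1) and Markov's inequality, we can choose $z$ with the following properties. The polynomial $P_{z,1}$ has at most $8N$ frequencies. It differs from $(1-e^{i\theta_1})/a$ by at most $C\mu$ in $L^2$, both on the face $\theta_1=\pi/2$ and on the slab $\cos\theta_1\le0$.

Write
$$P_{z,1}(x,\varphi)=\sum_{m\in\mathbb Z^n}P^m(x)e^{im\cdot\varphi},$$
and let $s_m$ be the number of terms of $P^m$. Then $\sum s_m\le8N$. Put $J_0=[2\pi/3,4\pi/3]$. Parseval's identity in $\varphi$ gives
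$$|P^m(\pi/2)|\ge\sqrt2\,\gamma_1(m)-C\mu,\qquad \|P^m\|_{L^2(J_0)}\le C\max_{3/2\le b\le2}\gamma_b(m)+C\mu. \tag{A.4}$$

Expanding $g_b=\sum_\ell(\sum_j\cos\varphi_j)^\ell(b+n)^{-\ell-1}$ shows that
$$\gamma_b(m)=\sum_{\ell\ge|m|_1}w_\ell(m)(b+n)^{-\ell-1},\qquad w_\ell(m)\ge0 .$$
For $b\ge3/2$ it follows that
$$\gamma_b(m)\le\Big(\frac d{d+1/2}\Big)^{|m|_1}\gamma_1(m)\le e^{-|m|/(3d)}\gamma_1(m).$$

Let $\rho\ge C_1d$, where $C_1\ge10$ is a large absolute constant, and put $\xi=e^{-\rho/(6d)}$. Suppose that
$$\mu\le\xi\,\gamma_1(m)\quad\text{whenever }\rho/2\le|m|\le\rho. \tag{A.5}$$
For each such $m$, (A.4) shows that $|P^m(\pi/2)|\ge\gamma_1(m)$. It also shows that $|P^m|\le C\xi\gamma_1(m)$ on at least half of $J_0$. The Turán–Nazarov inequality on $J=[\pi/2,4\pi/3]$ gives $1\le C^{s_m}\xi$, so $s_m\ge c\rho/d$.

The number of lattice points in this shell is at least
$$\omega_n\big[(\rho-\sqrt n/2)^n-(\rho/2+\sqrt n/2)^n\big]\ge c\,e^{-\sqrt d}\omega_n\rho^n .$$
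Summing $s_m$ over the shell, we find that (A.5) forces
$$\rho\le\rho_0:=\big(Cd\,e^{\sqrt d}N/\omega_n\big)^{1/d}=(1+o(1))\,u\sqrt{d/(2\pi e)} .$$
Hence (A.5) fails for $\rho=\rho_0+C_1d$. Lemma A.4 then gives
$$-\log\mu\le\Big(\sqrt2+\frac1{6d}\Big)\rho+\frac n2\log\rho+Cd .$$
Since $u\ge d$, we have $d\log\rho\le Cd\log u\le Cu\log d=o(1)\sqrt d\,u$. Thus $-\log\mu\le(1+o(1))\kappa\sqrt d\,u+Cd$, and (A.3) completes the proof. ∎

## Appendix B: stencils that attain the sharp constant

**Proposition B.1.** *For each $\delta\in(0,1/10)$ there is $d_0$ such that $R_{\rm st}\ge(1-10\delta)\Phi$ whenever $d\ge d_0$ and $N\ge d^{d/2}$.*

The idea is to remove the low frequencies from $1/a=\int_0^\infty e^{-ta}dt$ for large $t$, one coordinate at a time. The resulting coefficients decay at a nearly Euclidean rate. We keep those in a nearly spherical region and sample the rest. Write $h_t(x)=e^{-t(1-\cos x)}$.

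**Lemma B.2.** *There are $\eta\in(0,\delta)$ and $t_1$, depending only on $\delta$, with the following property. For each $t\ge t_1$ there is an even trigonometric polynomial $\psi_t$, piecewise constant in $t$, such that:*

- *$0\le\psi_t\le1$;*
- *$1-\psi_t(x)\le e^{-t/\delta}$ when $\cos x\le0$;*
- *the product $\chi_t=\psi_th_t$ satisfies $\sum_k|\hat\chi_t(k)|e^{\eta|k|}\le e^{-(1-\delta)t}$.*

*Proof.* Let $t\ge1$ and $L=\lceil128\delta^{-3}t\rceil$. Let $\psi_t(x)$ be the probability of at least $(1/2-\delta/16)L$ successes in $L$ independent trials with success probability $(1-\cos x)/2$. This is a trigonometric polynomial of degree at most $L$.

Hoeffding's inequality gives $1-\psi_t\le e^{-t/\delta}$ when $\cos x\le0$, and $\psi_t\le e^{-t/\delta}$ when $\cos x\ge\delta/4$. Hence $|\chi_t|\le e^{-(1-\delta/4)t}$ on the real line.

In the strip $|\operatorname{Im}x|\le1$, Bernstein's growth bound gives $|\psi_t|\le e^L$, so $|\chi_t|\le e^{L+t}$. If $\eta$ is small in terms of $\delta$, the three lines theorem gives $|\chi_t|\le e^{-(1-\delta/2)t}$ for $|\operatorname{Im}x|\le2\eta$. Thus
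$$|\hat\chi_t(k)|\le e^{-2\eta|k|}e^{-(1-\delta/2)t}.$$
Summing over $k$ proves the last property for large $t$. ∎

*Proof of Proposition B.1.* Throughout, $d$ is large in terms of $\delta$. Recall that $\Phi\ge(d/4-1)\log d$ and $u\ge\sqrt d$.

*Step 1: the symbol.* Put $T=2\delta\Phi$ and
$$f=\int_0^Te^{-ta}dt+\int_T^\infty\Big(\prod_jh_t(\theta_j)-\prod_j(h_t-\chi_t)(\theta_j)\Big)dt .$$
This function is real and even. On $T^{\rm H}$,
$$0\le1-af=a\int_T^\infty e^{-ta}\prod_j\big(1-\psi_t(\theta_j)\big)\,dt\le e^{-T/\delta}=e^{-2\Phi}. \tag{B.1}$$

*Step 2: decay of the coefficients.* Let $\lambda=\sqrt2(1-2\delta)$ and
$$W=\{y\in\mathbb R^d:|y|\le\lambda,\ |y|_\infty\le\eta\},\qquad \|m\|_*=\max_{y\in W}y\cdot m .$$
For $y\in W$,
$$\sum_j(\cosh y_j-1)\le\tfrac12\lambda^2\cosh\eta\le1-2\delta .$$

Consider the norm $\|F\|_y=\sum|F_m|e^{y\cdot m}$, which is multiplicative on tensor products. The factor $h_t(\theta_j)$ has norm $e^{t(\cosh y_j-1)}\ge1$. The factor $\chi_t(\theta_j)$ has norm at most $\epsilon=e^{-(1-\delta)t}$, and $d\epsilon\le1$ for $t\ge T$. Expanding the product, we see that the second integrand in $f$ has norm at most
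$$e^{(1-2\delta)t}\big((1+\epsilon)^d-1\big)\le2d\,e^{-\delta t}.$$
Hence $\|f\|_y\le e^T+2d/\delta\le2e^T$.

By the usual volume argument there is a set $W_0\subset W$ with $|W_0|\le(3/\delta)^d$ and $W\subset W_0+\delta W$. Then $\max_{y\in W_0}y\cdot m\ge(1-\delta)\|m\|_*$. Summing over $W_0$ gives
$$\sum_m|f_m|e^{(1-\delta)\|m\|_*}\le2(3/\delta)^de^T\le e^{3\delta\Phi}. \tag{B.2}$$

*Step 3: the core of the pattern.* Put
$$\rho=(1-5\delta)\kappa\sqrt d\,u,\qquad V=\{m\in\mathbb Z^d:\|m\|_*\le\rho\}.$$
Let $B_1$ and $B_2$ be the unit balls of $\ell^1$ and $\ell^2$. The unit ball of $\|\cdot\|_*$ is the polar of $W$. It is the convex hull of $\lambda^{-1}B_2$ and $\eta^{-1}B_1$, so it lies in their sum.

Each point of $B_1$ is the mean of a random vector with values in $\{0,\pm e_j\}$. Averaging $k$ independent copies shows that $B_1$ is covered by $(2d+1)^k$ Euclidean balls of radius $k^{-1/2}$ [17]. Choose $k=\lceil2/(\eta\delta)^2\rceil$, which does not depend on $d$. Then $V$ is covered by $(2d+1)^k$ balls of radius $(1+\delta)\rho/\lambda$. Therefore
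$$|V|\le(2d+1)^k\omega_d\Big(\frac{(1+\delta)\rho}\lambda+\frac{\sqrt d}2\Big)^d\le(2d+1)^k\big((1-2\delta)u+3\big)^d\le N/2 .$$

*Step 4: sampling the tail.* By (B.2), the part of $f$ outside $V$ has mass at most
$$\Lambda=e^{3\delta\Phi-(1-\delta)\rho}.$$
The set $W$ contains the cube $|y|_\infty\le1/\sqrt d$, so $|m|_1\le\sqrt d\,\|m\|_*$. The function $se^{-(1-\delta)s}$ decreases for $s\ge2$. Hence the tail satisfies the hypothesis of Lemma 3.3(b) with $D=\sqrt d\,\rho\le dN$.

Replace the tail by a stencil with at most $\lfloor N/2\rfloor$ entries, and keep the coefficients in $V$. The result has at most $N$ entries. By (2.1) and (B.1),
$$\mu\le e^{-2\Phi}+Cd^{3/2}\Lambda\sqrt{\log(dN)/N}.$$
We have $\frac12\log N\ge\log(1+X)$ and $(1-\delta)\rho\ge(1-6\delta)\Psi$. Also $\log d+\log\log(dN)=o(\Phi)$, uniformly in $N\ge d^{d/2}$. Therefore $-\log\mu\ge(1-10\delta)\Phi$ for large $d$. ∎
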